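# The Limits of Higher-Order Reparameterization for MAP Inference on Perfect Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference reduces to finding a maximum weight stable set (MWSS) in a nand Markov random field (NMRF), which is efficient when the pruned NMRF is perfect. We ask how much is gained if a reparameterization may create potentials on any $k$ of the original variables.

For $n$ variables with at least $6n^{2k}$ labels each, and generic potentials of any arity, the answer is exact: a perfect pruned NMRF is attainable iff the scopes can be covered by a $\beta$-acyclic hypergraph with scopes of size at most $k$. It follows that some multi-label pairwise models of treewidth two have no perfect pruned NMRF of polynomial size, whatever the order.

An obstruction persists with two labels. We construct Ising models of treewidth two for which a perfect pruned NMRF requires order $\Omega(\sqrt{\log n/\log\log n})$, while order $O(\log n)$ always suffices at this treewidth.

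## 1 Motivation: beyond phantom edges

Given a graphical model with a hypergraph $H$ of scopes, *maximum a posteriori* (MAP) inference seeks a configuration maximizing the score

$$f(x)=\sum_{c\in H}\psi_c(x_c).$$

Jebara (2009) reduced this to MWSS on a derived graph, the NMRF. If that graph is perfect once zero-weight nodes are pruned, a MWSS can be found in time polynomial in its size (Grötschel et al., 1984). Which nodes are pruned depends on how the score is divided among the potentials.

Weller (2015) determined the signed topologies on which this succeeds for all binary pairwise potentials: every block must be almost balanced. His reparameterizations keep the model pairwise, but they may place score on *phantom edges*, which the original model does not have.

It is natural to go on and allow phantom triples, or phantom scopes of any size $k$. Trees succeed with $k=2$, so one might expect a junction tree of width $w$ to succeed with $k=w+1$, or at least with $k$ bounded in terms of $w$. We show that this fails already for $w=2$. For generic models with many labels, we identify the condition that takes its place.

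## 2 Background: NMRFs, order and acyclicity

A model has $n$ variables with $q\ge2$ labels each. A *reparameterization* is any family of potentials, on any scopes, whose sum is $f$ up to a constant. Its *order* is the size of its largest scope. It may depend arbitrarily on the given potentials. It does not add or re-encode variables.

A *term* is an assignment to a set of variables, its scope. It *mentions* these variables and *omits* the others. Two terms *conflict* if they give some variable different labels. The NMRF has a node for every term on each scope, with edges between conflicting terms. After subtracting the minimum of each potential and pruning the nodes of weight zero, we are left with the conflict graph $N(P)$ of a set $P$ of terms such that

$$f(x)=\text{constant}+\sum_{t\in P}w_t\,[x\text{ extends }t],\qquad\text{all } w_t>0.\tag{1}$$

Our lower bounds use only (1).

A *hole* is an induced cycle of length at least 4, and an *antihole* is the complement of one. A perfect graph has no odd hole or odd antihole. A graph is *weakly chordal* if it has no hole or antihole of length at least 5. Such graphs are perfect (Hayward, 1985).

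A *$\beta$-cycle* consists of scopes $c_1,\dots,c_m$ and variables $v_1,\dots,v_m$, with $m\ge3$, such that $v_i\in c_j$ iff $j\in\{i,i+1\}$, indices taken modulo $m$. A hypergraph without one is *$\beta$-acyclic* (Fagin, 1983). This property survives the deletion of scopes or variables. A hypergraph $B$ *covers* $H$ if each scope of $H$ lies within a scope of $B$. Define

$$\beta(H)=\min\Big\{\max_{c\in B}|c| \;:\; B\text{ is a }\beta\text{-acyclic cover of }H\Big\}.$$

For a scope $e$, let $L_e$ be the space of sums of functions that each omit some variable of $e$. Its dimension is at most $|e|q^{|e|-1}$. The potentials are *generic* if, for each maximal scope $e$, the table $\psi_e$ agrees with no member of $L_e$ in more than $|e|q^{|e|-1}$ entries. The non-generic potentials lie in finitely many proper linear subspaces.

## 3 Summary of results

**Theorem 1 (main result).** *Consider a model with scopes $H$, and let $k\ge1$.*

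*(a) If $\beta(H)\le k$, then for any $q$ and any potentials, some reparameterization of order at most $k$ has a weakly chordal NMRF with at most $nq^k$ nodes.*

*(b) If $\beta(H)>k$, $q\ge6n^{2k}$ and the potentials are generic, then every perfect pruned NMRF has at least $q^{k+1}/2$ nodes that each mention more than $k$ variables.*

*Hence, for generic potentials and $q\ge6n^{2k}$, order $k$ suffices iff $\beta(H)\le k$.*

The theorem also fixes the best size. For fixed $H$ with $\beta(H)\ge2$, and generic potentials, the smallest perfect pruned NMRF has $\Theta(q^{\beta(H)})$ nodes as $q\to\infty$.

**Corollary 2.** *Consider a pairwise model on a graph $G$, with generic potentials.*

- *For $q\ge6n^4$, order 2 suffices iff $G$ is a forest.*
- *For $q\ge6n^6$, order 3 suffices iff $G$ has neither $K_4$ nor the 3-sun as a minor.*

The 3-sun is a triangle with a further triangle attached along each side. Strictly supermodular tables form an open set, so Corollary 2 applies to almost all attractive models with this many labels. In contrast, binary attractive models succeed on every graph.

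**Corollary 3.** *There are multi-label pairwise models of treewidth two, with arbitrarily large total number $S$ of table entries, whose perfect pruned NMRFs of any order have $S^{\Omega(\sqrt{\log S})}$ nodes.*

With two labels, pruning is far more powerful, and a different argument is needed.

**Theorem 4.** *For each $k\ge2$ there is a binary pairwise model of treewidth two, with zero fields, couplings $\pm1$ and $n=2^{O(k^2\log k)}$ variables, for which every pruned NMRF of order at most $k$ contains an odd hole. These models require order $\Omega(\sqrt{\log n/\log\log n})$.*

These are limits of the reduction. Dynamic programming solves every model of treewidth two efficiently.

## 4 Earlier results

Expansions of the form (1) and their conflict graphs appear for binary variables in Ebenegger et al. (1984). Jebara (2009) showed that trees have perfect NMRFs, and Salamon and Jeavons (2008) studied perfection of the microstructure of constraint problems. Weller and Jebara (2013) proved a block decomposition theorem and examined bipartite NMRFs for higher-order submodular costs. The parity counts in Section 7 extend their derivation of an odd hole from a frustrated cycle.

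Optimization over $\beta$-acyclic hypergraphs is already known to be tractable (Brault-Baron et al., 2015; Carbonnel et al., 2020). The latter work uses MWSS on auxiliary chordal graphs within a dynamic program. El Mouelhi et al. (2015) study a related tractable class for non-binary constraints. What Theorem 1 adds is that the NMRF itself is perfect, and that for generic many-label models no choice of pruning achieves more.

We use three known facts.

- A $\beta$-acyclic hypergraph with at least one variable has a *nest point*, a variable whose scopes form a chain under inclusion (Brouwer and Kolen, 1980).
- A graph is strongly chordal iff its maximal cliques form a $\beta$-acyclic hypergraph (Farber, 1983). Also, in a $\beta$-acyclic hypergraph every clique of the primal graph lies within a scope (Fagin, 1983). So $\beta(H)-1$ is the *strongly chordal treewidth* of the primal graph of $H$, that is, the least clique number of a strongly chordal supergraph, minus one.
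- Strongly chordal treewidth is at most one exactly for forests. It is at most two exactly for graphs with no $K_4$ or 3-sun minor (Bodlaender et al., 2017).

Corollary 2 follows from Theorem 1 and the last two facts.

## 5 Models of any arity: proof of Theorem 1

### 5.1 Acyclic covers are sufficient

**Lemma 5.** *If the scopes of a set of terms form a $\beta$-acyclic hypergraph, their conflict graph is weakly chordal.*

*Proof.* Suppose that terms with $\beta$-acyclic scopes induce a hole or antihole of length at least 5. Choose such an example with as few variables as possible. In either graph, no node's neighborhood is contained in another's. Hence none of the terms extends another.

Let $v$ be a nest point. The terms mentioning $v$ have nested scopes, so they conflict pairwise. By minimality, deleting $v$ from all terms destroys an edge. Thus two terms $t,t'$ conflict only at $v$, and we may assume that the scope of $t$ lies within that of $t'$.

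In a hole or antihole of length at least 5, there is a node $u\ne t'$ adjacent to $t$ but not to $t'$. A conflict between $u$ and $t$ at a variable other than $v$ would also be a conflict with $t'$. So $u$ mentions $v$. But then $u$ conflicts with $t'$, a contradiction. ∎

*Proof of Theorem 1(a).* Take a $\beta$-acyclic cover with scopes of size at most $k$, and keep only its maximal scopes. Move each potential into a scope containing it, and apply Lemma 5.

To count the nodes, delete nest points one at a time, and charge each maximal scope to the first of its variables to be deleted. Two scopes charged to the same variable are nested, hence equal. So there are at most $n$ scopes. ∎

The bags of a path decomposition are $\beta$-acyclic. Indeed, if the $m$ bags of a $\beta$-cycle were ordered along the path, all $m$ pairs $c_i,c_{i+1}$ would have to be consecutive in that order. Graphs of treewidth $w\ge1$ have pathwidth $O(w\log n)$ (see Bodlaender, 1998). So order $O(w\log n)$ suffices for them, with any number of labels.

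### 5.2 Pruning cannot avoid them

Fix $P$ as in (1). Call a configuration $x$ *robust* if the following holds. Whenever $x_c,x_{c'}\in P$, with $|c|,|c'|\le k$ and $v\in c\cap c'$, there are two labels other than $x_v$ such that changing $v$ to either one keeps both terms in $P$.

**Lemma 6.** *If $N(P)$ is perfect and $x$ is robust, then $\{c:|c|\le k,\ x_c\in P\}$ is $\beta$-acyclic.*

*Proof.* Suppose that $c_1,\dots,c_m$ and $v_1,\dots,v_m$ form a $\beta$-cycle, and put $t_i=x_{c_i}$. Rename the labels of each $v_i$ so that $x_{v_i}=0$ and the two labels supplied by robustness for $t_i,t_{i+1}$ are 1 and 2. Let $t_i^+$ be $t_i$ with $v_i$ changed to 1. Let $t_i^-$ be $t_i$ with $v_{i-1}$ changed to 1. All terms used below lie in $P$ and agree with $x$ outside $v_1,\dots,v_m$.

- If $m\ge5$ is odd, then $t_1^+,\dots,t_m^+$ is an odd hole.
- If $m$ is even, then $t_1^-,t_1^+,t_2^+,\dots,t_{m-1}^+,t_m$ is a hole of odd length $m+1$.
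- If $m=3$, write each term by its labels on $(v_1,v_2,v_3)$, with $*$ for an omitted variable, and consider

$$(*,0,0),\ (1,*,0),\ (*,1,0),\ (0,1,*),\ (0,*,1),\ (*,0,1),\ (2,0,*).$$

Each of these seven terms differs from some $t_i$ in at most one label. Two of them are consistent iff they are cyclically consecutive, so they form an antihole of length 7.

Every case contradicts perfection. ∎

*Proof of Theorem 1(b).* Let $N(P)$ be perfect, and choose $x$ uniformly at random. Say that a maximal scope $e\in H$ is *missed* if $x$ extends no term of $P$ whose scope contains $e$.

Condition on $x$ outside $e$. Let $g(x_e)$ be the contribution to (1) of the terms whose scopes contain $e$. Every other term, and every potential other than $\psi_e$, restricts to a member of $L_e$. Thus $\psi_e-g\in L_e$. By genericity, $g$ has at most $|e|q^{|e|-1}$ zeros, so

$$\Pr[e\text{ is missed}]\le |e|/q.\tag{2}$$

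We claim that, with probability at least $1/2$, $x$ extends a term of $P$ mentioning more than $k$ variables. If some maximal scope has size greater than $k$, this follows at once from (2).

Otherwise, note that a variable lies in at most $n^{k-1}$ sets of size at most $k$. By (2), some maximal scope is missed with probability at most $n^k/q$.

There are at most $n^{2k-1}$ triples $(v,c,c')$ in the definition of robustness. Fix one, condition on $x$ outside $v$, and let $\Lambda$ be the set of labels of $v$ that put both terms in $P$. The triple violates robustness iff $x_v\in\Lambda$ and $|\Lambda|\le2$. This has probability at most $2/q$.

Since $(n^k+2n^{2k-1})/q\le1/2$, with probability at least $1/2$ the configuration is robust and no maximal scope is missed. The scopes of the terms it extends then cover $H$. By Lemma 6 and $\beta(H)>k$, they cannot all have size at most $k$. This proves the claim.

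Any one term mentioning more than $k$ variables is extended with probability at most $q^{-(k+1)}$. So there are at least $q^{k+1}/2$ such terms. ∎

## 6 Example: application to diamond graphs

Let $D_0$ be an edge, with its ends as terminals. Form $D_{d+1}$ from a 4-cycle by replacing each edge with a copy of $D_d$, and take two opposite corners as terminals. These graphs have treewidth at most two. The graph $D_d$ has $4^d$ edges and $\Theta(4^d)$ vertices.

**Lemma 7.** *$\beta(D_d)\ge d+2$.*

*Proof.* In a $\beta$-acyclic cover, choose a scope $c_e\supseteq e$ for each edge $e$. For $j=0,\dots,d$, we find a copy $D$ of $D_{d-j}$ with terminals $a,b$, and a set $F$ of $j+1$ vertices, such that:

- $F\cap V(D)\subseteq\{b\}$;
- every $a$–$b$ path in $D$ has an edge $e$ with $F\subseteq c_e$.

For $j=0$ take $F=\{b\}$. For $j=d$ we get a scope containing $F\cup\{a\}$, which proves the lemma.

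For the inductive step, call a scope *heavy* if it contains $F$, and *light* otherwise. Let $A$ be the set of vertices reachable from $a$ in $D$ along edges with light scopes. Then $b\notin A$, so $A\cap F=\emptyset$. Let $\mathcal C$ consist of the scopes $c_e$ of the edges of $D$ leaving $A$. They are all heavy and all meet $A$.

Any two members $c,c'$ of $\mathcal C$ meet inside $A$. If not, take a shortest sequence $c=c_0,c_1,\dots,c_m=c'$ in which the inner scopes are light and consecutive scopes meet inside $A$. One exists by the definition of $A$. We have $m\ge2$, and nonconsecutive scopes do not meet inside $A$. Choose $u\in F\setminus c_1$, and let $l>1$ be least with $u\in c_l$. Then $c_0,\dots,c_l$, linked by vertices of $A$ and closed by $u$, form a $\beta$-cycle.

Next, all members of $\mathcal C$ share a vertex $v\in A$. Otherwise, take a minimal subfamily with no common vertex in $A$. It has at least three members, and each member omits a vertex common to the others. Any three members then form a $\beta$-cycle.

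Put $F'=F\cup\{v\}$. Every $a$–$b$ path leaves $A$, so it has an edge whose scope contains $F'$. One of the two parallel branches of $D$ has no vertex of $F'$ in its interior. That branch consists of two smaller diamonds in series. In at least one of them, every path between the terminals has an edge whose scope contains $F'$. Continue with this diamond, taking the middle vertex of the branch as the new $a$. ∎

*Proof of Corollary 3.* Put generic potentials on the edges of $D_d$, with $k=d+1$ and $q=6n^{2k}$. Then $S=4^dq^2\le q^3$ and $\log S=\Theta(d^2)$. By Lemma 7 and Theorem 1(b), every perfect pruned NMRF has at least $q^{d+2}/2=S^{\Omega(\sqrt{\log S})}$ nodes. ∎

## 7 Binary pairwise models: proof of Theorem 4

### 7.1 The model

Fix $k\ge2$, and put $M=64k^3$ and $h=5k^2$. Build a *skeleton* graph from one edge of level 0. Each edge $uv$ of level $j<h$ receives $M$ new vertices, its *children*. Each child is joined to $u$ and $v$ by edges of level $j+1$.

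The variables are the skeleton vertices together with $4M$ *links* for each skeleton edge $uv$. Labels are 0 and 1, and we write $s_v=2x_v-1$. Half of the links $z$ of $uv$ contribute $s_zs_u+s_zs_v$ to the score. The other half contribute $s_zs_u-s_zs_v$. There are no other potentials, so the skeleton edges themselves carry none.

The model's graph is a subgraph of a 2-tree and contains cycles, so it has treewidth two. It has $M^{O(h)}=2^{O(k^2\log k)}$ variables.

Assume for a contradiction that (1) holds, that each term mentions at most $k$ variables, and that $N(P)$ has no odd hole. The idea is to descend through the skeleton, clamping variables as we go, so that certain terms must mention more and more of the clamped variables.

### 7.2 Contexts and connectors

A *context* $\sigma$ is a partial assignment, and $|\sigma|$ is the number of variables it assigns. The other variables are *free*. A *$\sigma$-term* is a term of $P$ consistent with $\sigma$. We say that it *reads* its restriction to the free variables. To *freeze* a $\sigma$-term outside a set $U$ is to add its settings outside $U$ to $\sigma$.

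Let $a,b$ be free.

- The pair is *split* if there are four $\sigma$-terms reading exactly $a=0$, $a=1$, $b=0$ and $b=1$.
- The pair is *flexible* if two $\sigma$-terms read assignments to exactly $\{a,b\}$, one with equal labels and one with unequal labels.

Both properties persist under extensions of $\sigma$ that leave $a,b$ free.

A *connector* from $a$ to $b$ is an induced path $t_1,\dots,t_r$ of $\sigma$-terms, with $r\ge2$, in which $a$ is mentioned by $t_1$ alone and $b$ by $t_r$ alone. Its *ends* are the labels that these terms give to $a$ and $b$.

Suppose that a $\sigma$-term $t$ mentions $a$ and omits $b$, and that a path leads from $t$ to a term mentioning $b$, all its members after $t$ being $\sigma$-terms that omit $a$. A shortest such path on the same nodes is then a connector starting at $t$.

**Lemma 8.** *If $a,b$ are split and flexible, then every connector from $a$ to $b$ has two terms. If its ends are $(\alpha,\gamma)$, no $\sigma$-term reads $(a=\alpha,b=\gamma)$.*

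*Proof.* Let the connector have $r$ terms, and let $t$ read $(a=\alpha',b=\gamma')$. Close the connector into a cycle through $t$. If $\alpha'=\alpha$, insert the term reading $a=1-\alpha$ between $t$ and $t_1$. If $\gamma'=\gamma$, do likewise at $b$. The cycle is induced and has length

$$r+1+[\alpha'=\alpha]+[\gamma'=\gamma].$$

By flexibility both parities occur. The odd length must be 3, so $r=2$. A term reading the ends would then give a hole of length 5. ∎

The next lemma supplies the terms we need.

**Lemma 9.** *Let $|\sigma|\le M/2$.*

*(i) For each free skeleton vertex $a$ and label $\alpha$, some $\sigma$-term sets $a=\alpha$.*

*(ii) For each skeleton edge $ab$ with free ends, some $\sigma$-term mentions both. The pair can be made flexible by assigning at most $2k$ other variables.*

*Proof.* We prove (i) under the weaker assumption $|\sigma|\le M$. At least $4M$ links are adjacent to $a$, and at most $M$ of them are assigned. Extend $\sigma$ to a configuration with $a=\alpha$ in which all the free ones favor $a=\alpha$. Flipping $a$ lowers the score. By (1), some term extended by this configuration mentions $a$.

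For (ii), suppose that no $\sigma$-term mentions both $a$ and $b$. Apply (i) four times, freezing each term outside $\{a,b\}$, to make the pair split. We still have $|\sigma|\le M$. Fix a configuration $x$ extending $\sigma$.

Let $z$ be a free link contributing $s_zs_a+s_zs_b$. Clamp all variables outside $\{a,z,b\}$ at $x$, and consider the surviving terms through their restrictions to these three variables. None mentions both $a$ and $b$.

The mixed difference $f_{00}+f_{11}-f_{01}-f_{10}$ in $(a,z)$ is positive. Only terms giving $a$ and $z$ equal labels contribute positively to it. So some term restricts to $(a=\delta,z=\delta)$. Similarly, some term restricts to $(z=\varepsilon,b=\varepsilon)$.

If $\delta\ne\varepsilon$, these form a connector with two terms and unequal ends. If $\delta=\varepsilon$, set $a=z=b=1-\delta$. Flipping $z$ lowers the score, so some surviving term mentions $z$ and has only the label $1-\delta$ in its restriction. If it mentions $a$ or $b$, we again get a connector with two terms and unequal ends. Otherwise we get one with three terms and equal ends.

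In every case, $z$ yields a connector $Q_z$ whose number of terms $r$ and ends $(\alpha,\gamma)$ make $r+\alpha+\gamma$ odd. For a free link $z'$ of the other kind, apply the same argument with the labels of its negatively coupled end exchanged. This gives a connector $Q_{z'}$ with $r'+\alpha'+\gamma'$ even.

Take $M$ free links of each kind. Each connector mentions at most $3k$ variables, and $6kM<M^2$. So for some pair $z,z'$ of different kinds, $Q_z$ omits $z'$ and $Q_{z'}$ omits $z$. These two connectors can conflict with each other only at $a$ and $b$. Join them into a cycle, inserting a splitting term at each end where they agree. The cycle is induced, and its length

$$r+r'+[\alpha=\alpha']+[\gamma=\gamma']$$

is odd and at least 5. This is a contradiction.

So, in the original context, some $\sigma$-term $t$ mentions both $a$ and $b$. Clamp all other variables consistently with $\sigma$ and $t$. The mixed difference of $f$ in $(a,b)$ is zero. The contribution of $t$ must therefore be offset by a surviving term that mentions both variables with the opposite parity of labels. Freeze these two terms outside $\{a,b\}$. ∎

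### 7.3 Descending a fan

A *pattern* is either a skeleton edge or a *literal* $a=\alpha$ on a skeleton vertex. A term *matches* an edge if it mentions both ends, and it matches a literal if it contains it. The level of a literal is the least level of an edge at its vertex.

**Lemma 10.** *Let $ab$ be a skeleton edge of level $\ell\le h-4k$, split under $\sigma$, where $|\sigma|+20k^2\le M/2$. In the conflict graph of the $\sigma$-terms omitting $a$, let $R$ be the component containing the terms that read $b=0$ and $b=1$.*

*Then there are an extension $\sigma'$ of $\sigma$ by at most $20k^2$ variables, and a pattern $\pi$ of level at most $\ell+4k$ not involving $a$, such that:*

- *$a$ and the variables of $\pi$ are free under $\sigma'$;*
- *every $\sigma'$-term matching $\pi$ mentions $a$ and conflicts with a member of $R$.*

*Proof.* Suppose not. Put $b_0=b$, $\sigma_0=\sigma$ and $\gamma_0=0$. We perform rounds $i=1,\dots,4k$, keeping $a$ free throughout. At the start of round $i$, the skeleton edge $ab_{i-1}$ is split, and two terms of $R$ read $b_{i-1}=0$ and $b_{i-1}=1$. Each new term below is chosen consistent with the context at that moment.

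1. Choose a free child $b_i$ of $ab_{i-1}$. Every term matching the edge $b_{i-1}b_i$ conflicts at $b_{i-1}$ with a member of $R$. Since the lemma is assumed false, some such term $e_i$ omits $a$, and hence lies in $R$. Freeze $e_i$ outside $\{b_{i-1},b_i\}$. Then assign $b_{i-1}=\gamma_{i-1}$, whether or not $e_i$ agrees.

2. Let $e_i$ set $b_i=\delta$. Every term matching $b_i=1-\delta$ conflicts with $e_i$. So, as before, one of them omits $a$ and lies in $R$. Freeze it outside $\{b_i\}$. Repeat for $b_i=\delta$, using the conflict with the term just found. We obtain terms $p_i^0,p_i^1\in R$ reading $b_i=0$ and $b_i=1$.

3. Make $a,b_i$ flexible by Lemma 9. Call the resulting context $\sigma_i$. Choose a term $t_i$ that reads an assignment to $\{a,b_i\}$, and denote this assignment by $(a=\alpha_i,b_i=\gamma_i)$.

Each round assigns at most $5k$ variables and descends one level, so all these steps stay within the stated bounds. Under $\sigma_i$, the pair $a,b_i$ is split and flexible.

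At least $2k$ indices share the same label $\alpha_i=\alpha$. Let $m$ be the largest of them, and let $i$ be any other. We claim that $t_m$ mentions $b_i$ or $b_{i+1}$.

Suppose that it omits both. The set

$$Q=\{e_j,p_j^0,p_j^1: j>i\}$$

is connected and consists of $\sigma_i$-terms omitting $a$. Its member $e_{i+1}$ mentions $b_i$, and one of $p_m^0,p_m^1$ conflicts with $t_m$. So under $\sigma_i$ there is a connector from $a$ to $b_i$ that starts at $t_m$ and continues in $Q$.

By Lemma 8 it has just one further term $u$. Since $t_i$ reads $(a=\alpha,b_i=\gamma_i)$, the same lemma shows that $u$ sets $b_i=1-\gamma_i$. Every member of $Q$ except $e_{i+1}$ was chosen after $b_i=\gamma_i$ was assigned. Hence $u=e_{i+1}$. But the settings of $e_{i+1}$ outside $\{b_i,b_{i+1}\}$ belong to $\sigma_m$, so it cannot conflict with $t_m$. This proves the claim.

Besides $a$, the term $t_m$ mentions at most $k-1$ variables. Each accounts for at most two indices $i$. There are at least $2k-1$ indices to account for, a contradiction. ∎

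### 7.4 Forcing a large term

*Proof of Theorem 4.* A *state* $(\sigma,\pi)$ is a context together with a pattern on free variables. Its *load* is the least number of assigned variables mentioned by a $\sigma$-term matching $\pi$. If $|\sigma|\le M/2$, a matching term exists by Lemma 9. That term mentions a free variable, so the load is at most $k-1$.

We show how to increase the load. It is enough to find a state $(\sigma',\pi')$ such that $\sigma'$ extends $\sigma$, $\sigma'$ assigns a variable of $\pi$, and every $\sigma'$-term matching $\pi'$ also matches $\pi$. As before, terms are always chosen consistent with the current context.

*Case 1: $\pi$ is a literal $a=\alpha$.* By Lemma 9, choose and freeze two terms so that they read $a=0$ and $a=1$. Let $b$ be a free child of a least-level edge at $a$. For each label of $b$ in turn, seek a term that gives $b$ this label and omits $a$, and freeze it outside $\{b\}$.

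If an attempt fails, let $\pi'$ be the corresponding literal. If both succeed, then $ab$ is split, and we take the context and pattern $\pi'$ given by Lemma 10. Either way, all terms consistent with the context and matching $\pi'$ mention $a$. Now assign $a=\alpha$. Those that remain consistent match $\pi$.

*Case 2: $\pi$ is an edge.* Make it flexible by Lemma 9. The two witnessing terms agree at exactly one end. Name the ends so that these terms read

$$(a=\alpha,b=0)\quad\text{and}\quad(a=\alpha,b=1).\tag{3}$$

For each of the four literals on $a,b$ in turn, seek a term that contains it and omits the other variable, and freeze it outside $\{a,b\}$.

If an attempt fails, every term consistent with the context and containing that literal matches $\pi$. Replacing $\pi$ by the literal does not decrease the load, and we apply Case 1.

Otherwise $ab$ is split and flexible under the current context $\tau$. Apply Lemma 10 to obtain $\pi'$, and then assign $a=\alpha$. Any consistent term $u$ matching $\pi'$ sets $a=\alpha$ and conflicts with a member of $R$. If $u$ omitted $b$, it would start a connector from $a$ to $b$ under $\tau$. One of the terms in (3) would read the ends of this connector, contrary to Lemma 8. So $u$ matches $\pi$.

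One increase of the load assigns at most $10k+20k^2+1\le31k^2$ variables and raises the level by at most $4k+1$. Start with the empty context and the edge of level 0. Since $31k^3\le M/2$ and $k(4k+1)\le h$, we can make $k$ increases within the hypotheses of Lemmas 9 and 10. The load is then at least $k$, a contradiction. ∎

## 8 Conclusion

- For generic potentials with at least $6n^{2k}$ labels, reparameterization of order $k$ reaches a perfect pruned NMRF exactly when the scopes have a $\beta$-acyclic cover with scopes of size at most $k$.
- In that regime the relevant width is strongly chordal treewidth. A perfect NMRF may need superpolynomial size even when a junction tree has width two.
- No fixed order handles all binary pairwise models of treewidth two. The worst-case order for these models lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$.

We have not closed this last gap, nor characterized the binary topologies that succeed at a given order $k\ge3$.
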